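# A Short Proof of Ivanov's Characterization of Weakly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let γ be a real-valued function on a Banach space that is coercive, bounded on bounded sets and uniformly convex on bounded convex sets. G. E. Ivanov proved that the class $\mathcal{RCWC}(\gamma)$ of regularly convolutionally weakly convex functions equals the class $\mathcal{WC}(\gamma)$ of weakly convex functions. We give a short self-contained proof under the same assumptions. Both inclusions rest on one estimate: an almost minimizing broken line is almost straight. The well-posedness theorem on which the original proof depends is not needed.

*Keywords:* Weak convexity, infimal convolution, uniform convexity, Φ-convexity

*2010 Mathematics Subject Classification:* 41A50, 41A65, 52A21

## 1. Convolutionally weakly convex functions

Throughout, $E$ denotes a real Banach space and $\operatorname{dom} f$ the set where a function $f$ is finite. We call $f$ *proper* if it maps $E$ into $\mathbb R\cup\{+\infty\}$ and $\operatorname{dom} f\ne\emptyset$.

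For $f:E\to\overline{\mathbb R}$ and $\gamma:E\to\mathbb R$, Moreau's *infimal convolution* and *deconvolution* (see [9]) are
$$(f\boxplus\gamma)(w)=\inf_{y\in E}\big(f(y)+\gamma(w-y)\big),\qquad (f\boxminus\gamma)(z)=\sup_{w\in E}\big(f(w)-\gamma(w-z)\big).$$

Following Ivanov [6], we write $f\in\mathcal{CWC}(\gamma)$, and call $f$ *convolutionally weakly convex*, if $f$ is proper and is the supremum of a family of functions $z\mapsto c-\gamma(w-z)$ with $c\in\mathbb R$, $w\in E$. This is an instance of Φ-convexity [2].

The function $c-\gamma(w-\cdot)$ lies below $f$ exactly when $c\le(f\boxplus\gamma)(w)$. So $f\boxplus\gamma\boxminus\gamma$ is the supremum of all such minorants, and for proper $f$ we have (cf. [6, Lemma 1.1])
$$f\boxplus\gamma\boxminus\gamma\le f,\quad\text{with equality if and only if } f\in\mathcal{CWC}(\gamma). \tag{1}$$

We put $f_-(x)=-f(-x)$ and write $f\in\mathcal{CWC}_-(\gamma)$ if $f_-\in\mathcal{CWC}(\gamma)$.

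## 2. Regularization

Suppose now that γ is convex and continuous. For $t>0$ set $\gamma_t(x)=t\gamma(x/t)$ and $f^t=f\boxplus\gamma_t$, and let $f^0=f$. Thus
$$f^t(z)=\inf\{f(x)+t\gamma(u)\mid x+tu=z\},\qquad t>0.$$
One may read $t\gamma(u)$ as the cost of moving with velocity $u$ for time $t$. Convexity gives
$$\gamma_{t+s}(tu+sv)\le t\gamma(u)+s\gamma(v), \tag{2}$$
with equality for $u=v$. Hence $(f^t)^s=f^{t+s}$.

The Moreau–Yosida and Lasry–Lions [7] regularizations led Ivanov [6] to the following notion. A function $f\in\mathcal{CWC}(\gamma)$ is *regularly convolutionally weakly convex*, written $f\in\mathcal{RCWC}(\gamma)$, if
$$\forall\varepsilon\in(0,1)\ \ \exists\delta\in(0,1)\ \ \forall t\in(0,\delta):\quad f^t\in\mathcal{CWC}(\gamma_{1-\varepsilon}). \tag{3}$$

For proper $f$ and $t>0$ we shall use the *excess*
$$\Delta_tf(x,u)=f(x)+t\gamma(u)-f^t(x+tu)\in[0,+\infty].$$
It has three immediate properties.

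**(E1)** *The excess is nondecreasing in $t$.* Indeed, $f^{t+s}(x+(t+s)u)\le f^t(x+tu)+s\gamma(u)$.

**(E2)** *If $f$ is lower semicontinuous, then the excess is lower semicontinuous in $(t,x,u)$.* Indeed, $(t,z)\mapsto f^t(z)$ is an infimum of continuous functions, so it is upper semicontinuous.

**(E3)** *If $f\in\mathcal{CWC}(\gamma_s)$, then $\inf_v\Delta_sf(x,v)=0$ for all $x\in\operatorname{dom}f$. For real-valued $f$ the converse holds.* This follows from (1), since on $\operatorname{dom}f$ the infimum equals $f-(f\boxplus\gamma_s\boxminus\gamma_s)$.

## 3. Weakly convex functions

In terms of the excess, the definitions of [5], [6] read as follows. The *γ-predifferential* of a proper function $f$ at $x\in\operatorname{dom}f$ is
$$\pi_\gamma f(x)=\{u\in E\mid \Delta_tf(x,u)=0\ \text{ for some } t>0\}.$$
The class $\mathcal{WC}(\gamma)$ of *weakly convex* functions consists of the proper lower semicontinuous $f$ such that $\operatorname{dom}f^1\neq\emptyset$ and
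$$\Delta_1f(x,u)=0\qquad\text{for all } x\in\operatorname{dom}f,\ u\in\pi_\gamma f(x). \tag{4}$$
We write $f\in\mathcal{WC}_-(\gamma)$ if $f_-\in\mathcal{WC}(\gamma)$.

The assumption on $\gamma:E\to\mathbb R$ is that of [6]:

**(A1)** γ is bounded on bounded sets; it is *coercive*, that is, $\gamma(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$; and it is *uniformly convex* on every bounded convex set $X$, that is, for each $\varepsilon>0$ there is $\delta>0$ with $\gamma(u)+\gamma(v)-2\gamma(\frac{u+v}2)\ge\delta$ for all $u,v\in X$, $\|u-v\|\ge\varepsilon$.

Such a γ is midpoint convex and bounded on bounded sets. It is therefore convex and Lipschitz on bounded sets. By coercivity it is also bounded below.

Under (A1) the class $\mathcal{WC}(\gamma)$ can be strictly smaller than $\mathcal{CWC}(\gamma)$ [6, Example 4.5]. A related gap, for Legendre kernels on $\mathbb R^n$, is studied in [8].

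## 4. Main results

**Theorem 4.1** (Ivanov [6, Theorem 4.4 and Lemma 5.7]). *Let γ satisfy* (A1). *For $f:E\to\mathbb R\cup\{+\infty\}$ the following are equivalent:*

(i) $f\in\mathcal{WC}(\gamma)$;

(ii) $f^t\in\mathcal{CWC}(\gamma_{1-t})$ *for all* $t\in[0,1)$;

(iii) $f\in\mathcal{RCWC}(\gamma)$.

*In particular, $\mathcal{RCWC}(\gamma)=\mathcal{WC}(\gamma)$.*

The other three theorems of [6] were steps towards this result. Here they come afterwards.

**Corollary 4.2** ([6, Theorems 4.1–4.3]). *Let γ satisfy* (A1) *and let $s,t>0$. Then*

(a) $\mathcal{WC}(\gamma)\subset\mathcal{CWC}(\gamma)$;

(b) *if $f\in\mathcal{WC}(\gamma_t)$ and $s<t$, then $f^s\in\mathcal{WC}(\gamma_{t-s})$;*

(c) $\mathcal{CWC}(\gamma_s)\cap\mathcal{CWC}_-(\gamma_t)=\mathcal{WC}(\gamma_s)\cap\mathcal{WC}_-(\gamma_t)$.

The only earlier proof of Theorem 4.1 known to us is that of [6]. There (i) ⇒ (ii) depends on [5, Theorem 3.6]: for $f\in\mathcal{WC}(\gamma)$ and $t\in(0,1)$, the infimum defining $f^t(z)$ has a unique minimizer for every $z$, and the minimizer is continuous in $z$. The implication (iii) ⇒ (i) passes through statement (c), whose proof goes from $f$ to $f_-$ and back.

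Our proof avoids both steps. For (i) ⇒ (ii) it is enough to have minimizers at points arbitrarily near $z$. These exist without any weak convexity, and a short iteration of Lemma 5.1 produces them. A single application of the same lemma gives (iii) ⇒ (i). No result of [5] or [6] is used.

The ingredients have precedents. Lemma 5.1 is the classical device of cutting a corner, and a version with one velocity fixed occurs in the proof of [6, Lemma 5.4]. Lemma 5.2 condenses the estimate of [6, Lemma 5.2]. The limits $t\to+0$ and $s\to1$ in the proof of the theorem follow [6, Theorem 4.2 and Lemma 5.7]. Lemma 5.3 adapts the idea behind the theorem of Stechkin [10] and Edelstein [3] on nearest points in uniformly convex spaces. See [1] for a survey of that subject and [4] for perturbed minimization problems.

## 5. Proofs

In this section γ satisfies (A1).

**Lemma 5.1.** *For all $R,\varepsilon>0$ there is $\omega=\omega(R,\varepsilon)\in(0,1]$ with the following property. If $f$ is proper, $s,t>0$, $\min\{\|u\|,\|v\|\}\le R$ and*
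$$f(x)+t\gamma(u)+s\gamma(v)<f^{t+s}(x+tu+sv)+\omega\min\{s,t\},$$
*then $\|u-v\|<\varepsilon$.*

**Proof.** By symmetry assume $\|u\|\le R$. Uniform convexity on the ball of radius $R+\varepsilon$ gives $\omega\in(0,1]$ such that
$$\gamma(u)+\gamma(v)-2\gamma\Big(\frac{u+v}2\Big)\ge\omega \tag{5}$$
whenever $\|u\|\le R$ and $\|v-u\|=\varepsilon$. For a convex function $\varphi:\mathbb R\to\mathbb R$, the expression $\varphi(0)+\varphi(\lambda)-2\varphi(\lambda/2)$ is nondecreasing for $\lambda\ge0$, since its right derivative is $\varphi'_+(\lambda)-\varphi'_+(\lambda/2)$. Applying this along rays from $u$, we see that (5) holds whenever $\|v-u\|\ge\varepsilon$.

For such $v$, put $m=\min\{s,t\}$ and write $tu+sv=2m\frac{u+v}2+(t-m)u+(s-m)v$. Convexity and (5) give
$$f^{t+s}(x+tu+sv)\le f(x)+\gamma_{t+s}(tu+sv)\le f(x)+t\gamma(u)+s\gamma(v)-m\omega,$$
contrary to the hypothesis. □

**Lemma 5.2.** *Let $f$ be proper and lower semicontinuous, $\operatorname{dom}f^1\ne\emptyset$ and $z\in E$. Then*

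(a) *for $t\in(0,1)$, the value $f^t(z)$ is finite and $f(z-tu)+t\gamma(u)\to+\infty$ as $\|u\|\to\infty$;*

(b) $\liminf_{t\to+0}f^t(z)\ge f(z)$.

**Proof.** Fix $w\in\operatorname{dom}f^1$ and $T\in(0,1)$. Let $0<t\le T$, $0\le h\le t$ and $h\|u\|\le1$. By convexity,
$$f(z-tu)\ge f^1(w)-\gamma(w-z+tu)\ge f^1(w)-(t-h)\gamma(u)-\gamma_{1-t+h}(w-z+hu).$$
The last term is bounded, because $1-T\le 1-t+h\le1$ and $\|hu\|\le1$. So there is a constant $C$, independent of $t,h,u$, such that
$$f(z-tu)+t\gamma(u)\ge h\gamma(u)-C. \tag{6}$$
Taking $h=0$, and then $h=1/\|u\|$ for $\|u\|\ge1/t$, we obtain (a).

For (b), fix $\rho\in(0,1)$. If $t\|u\|\ge\rho$, take $h=\rho/\|u\|$. The left side of (6) is then at least $\rho\inf_{\|v\|\ge\rho/t}\gamma(v)/\|v\|-C$, which tends to $+\infty$ as $t\to+0$. If $t\|u\|<\rho$, the left side is at least $\inf_{\|y-z\|<\rho}f(y)+t\inf\gamma$. Hence $\liminf_{t\to+0}f^t(z)\ge\inf_{\|y-z\|<\rho}f(y)$, and we let $\rho\to+0$. □

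**Lemma 5.3.** *Let $f$ and $z$ be as in Lemma 5.2 and let $t\in(0,1)$. There is $R>0$ such that for every $\varepsilon\in(0,1)$ one can find $x\in\operatorname{dom}f$ and $u\in\pi_\gamma f(x)$ with*
$$\|u\|\le R+1,\qquad\|x+tu-z\|\le2\varepsilon.$$

**Proof.** By Lemma 5.2(a), choose $R$ so that $\Delta_tf(z-tu,u)\le1$ implies $\|u\|\le R$. Put
$$t_n=\tfrac t2(1+2^{-n}),\qquad s_n=t_n-t_{n+1},\qquad\delta_n=s_n\,\omega(R+1,2^{-n-1}\varepsilon).$$
Note that $\delta_n\le s_n\le t_{n+1}<1$ and $\delta_n\to0$. We construct pairs $(x_n,u_n)$ with
$$\Delta_{t_n}f(x_n,u_n)<\delta_n,\qquad\|u_n\|\le R+1-2^{-n}. \tag{7}$$
Start from any pair with $x_0+tu_0=z$ and $\Delta_tf(x_0,u_0)<\delta_0$.

Given $(x_n,u_n)$, we stop the motion earlier, at time $t_{n+1}$, and minimize again. The infimum defining $f^{t_{n+1}}(x_n+t_{n+1}u_n)$ is finite, so there is a pair $(x_{n+1},u_{n+1})$ with $\Delta_{t_{n+1}}f(x_{n+1},u_{n+1})<\delta_{n+1}$ and
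$$x_{n+1}+t_{n+1}u_{n+1}=x_n+t_{n+1}u_n,\qquad f(x_{n+1})+t_{n+1}\gamma(u_{n+1})\le f(x_n)+t_{n+1}\gamma(u_n).$$
(If the old pair is a minimizer, keep it.) Add $s_nu_n$ to the equality and $s_n\gamma(u_n)$ to the inequality. Then (7) gives
$$f(x_{n+1})+t_{n+1}\gamma(u_{n+1})+s_n\gamma(u_n)<f^{t_n}(x_{n+1}+t_{n+1}u_{n+1}+s_nu_n)+\delta_n.$$
By Lemma 5.1, $\|u_{n+1}-u_n\|<2^{-n-1}\varepsilon$. This completes the induction.

Since $x_{n+1}-x_n=t_{n+1}(u_n-u_{n+1})$, both sequences converge. Their limits satisfy $\|x-x_0\|\le\varepsilon$ and $\|u-u_0\|\le\varepsilon$, which yields the two required bounds. By (7) and (E2), $\Delta_{t/2}f(x,u)=0$. So $x\in\operatorname{dom}f$ and $u\in\pi_\gamma f(x)$. □

**Proof of Theorem 4.1.** (i) ⇒ (ii). Fix $z\in E$ and $t\in(0,1)$. The function $f^t$ is real-valued by Lemma 5.2(a). Lemma 5.3 provides points $x_k\in\operatorname{dom} f$ and a bounded sequence $u_k\in\pi_\gamma f(x_k)$ with $e_k=x_k+tu_k-z\to0$. By (4) and the definition of $f^t$,
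$$f^1(x_k+u_k)=f(x_k)+\gamma(u_k),\qquad f(x_k)\ge f^t(z)-\gamma_t(z-x_k).$$
Therefore
$$\begin{aligned}(f^1\boxminus\gamma_{1-t})(z)&\ge f^1(x_k+u_k)-\gamma_{1-t}(x_k+u_k-z)\\&\ge f^t(z)+\gamma(u_k)-t\gamma\Big(u_k-\frac{e_k}t\Big)-(1-t)\gamma\Big(u_k+\frac{e_k}{1-t}\Big).\end{aligned}$$
As γ is Lipschitz on bounded sets, the right side tends to $f^t(z)$. Thus
$$f^t\le f^1\boxminus\gamma_{1-t}=f^t\boxplus\gamma_{1-t}\boxminus\gamma_{1-t}, \tag{8}$$
and $f^t\in\mathcal{CWC}(\gamma_{1-t})$ by (1).

It remains to treat $t=0$. By (2) we have $\gamma\le\gamma_{1-t}+t\gamma(0)$, so (8) gives $f^t\le f^1\boxminus\gamma+t\gamma(0)$ for all $t\in(0,1)$. Letting $t\to+0$ and using Lemma 5.2(b), we get $f\le f^1\boxminus\gamma$. By (1), $f\in\mathcal{CWC}(\gamma)$.

(ii) ⇒ (iii). The case $t=0$ says that $f\in\mathcal{CWC}(\gamma)$. For $0<t<\varepsilon<1$, the function $f^t\in\mathcal{CWC}(\gamma_{1-t})$ is real-valued, so it belongs to $\mathcal{CWC}(\gamma_{1-\varepsilon})$ by (E1) and (E3). Hence (3) holds with $\delta=\varepsilon$.

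(iii) ⇒ (i). Since $f\in\mathcal{CWC}(\gamma)$, it is proper and lower semicontinuous. It also has a minorant $c-\gamma(w-\cdot)$, whence $w\in\operatorname{dom}f^1$.

Let $x\in\operatorname{dom}f$, $u\in\pi_\gamma f(x)$ and $s\in(0,1)$. By (E1) and (3), for sufficiently small $t>0$ we have both
$$f^t(x+tu)=f(x)+t\gamma(u)\qquad\text{and}\qquad f^t\in\mathcal{CWC}(\gamma_s).$$
Fix such a $t$ and apply (E3) to $f^t$ at $x+tu$. This gives vectors $v_k$ with
$$f(x)+t\gamma(u)+s\gamma(v_k)-f^{t+s}(x+tu+sv_k)\to0.$$
By Lemma 5.1, $v_k\to u$. Since $f^{t+s}$ is upper semicontinuous, it follows that $\Delta_{t+s}f(x,u)=0$, and then $\Delta_sf(x,u)=0$ by (E1). Letting $s\to1$ and using (E2), we obtain (4). □

**Proof of Corollary 4.2.** Statement (a) is (i) ⇒ (ii) at $t=0$. Theorem 4.1, applied to $\gamma_t$, says that $f\in\mathcal{WC}(\gamma_t)$ if and only if $f^r\in\mathcal{CWC}(\gamma_{t-r})$ for all $r\in[0,t)$. Together with $(f^s)^r=f^{s+r}$, this gives (b).

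In (c), the inclusion "⊃" follows from (a). Conversely, let $f\in\mathcal{CWC}(\gamma_s)\cap\mathcal{CWC}_-(\gamma_t)$. By the symmetry between $f$ and $f_-$, it suffices to show that $f\in\mathcal{WC}(\gamma_s)$. After rescaling γ we may take $s=1$, and only (4) needs proof.

The function $f$ is real-valued, and (1) applied to $f_-$ shows that $f=g^t$ for the proper function $g=(f_-\boxplus\gamma_t)_-$. Suppose $\Delta_rf(x,u)=0$ for some $r>0$. Choose $x_k,u_k$ with $x_k+tu_k=x$ and $g(x_k)+t\gamma(u_k)\to f(x)$. By (E3), choose $v_k$ with $\Delta_1f(x,v_k)\to0$. Then
$$g(x_k)+t\gamma(u_k)+r\gamma(u)-g^{t+r}(x+ru)\to0,$$
$$g(x_k)+t\gamma(u_k)+\gamma(v_k)-g^{t+1}(x+v_k)\to0.$$
Lemma 5.1, applied to $g$, gives first $u_k\to u$ and then $v_k-u_k\to0$. By (E2), $\Delta_1f(x,u)=0$. □
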